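\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\p}{\mathbf{p}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gap}{\mathrm{gap}}

\title{Multi-Player Multi-Armed Bandit With Drifting Clocks:\\
The Price of Neither Communication Nor Synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stochastic bandit problem with $K$ arms and $m$ players who share randomness but cannot communicate. Bubeck, Budzinski and Sellke obtained regret $\mathrm{poly}(K)\sqrt{T\log T}$ without collisions, using perfectly synchronized clocks. We ask what happens when the rates of the clocks may differ by a factor $1+\rho$. We show that regret of order $\sqrt{T\log T}$ without collisions is still achievable for every $\rho$. However, for $\rho\ge m^{-2}$ the best constant in front is $(1+\rho)^{(1/4+o(1))m^2}$, up to a polynomial in $K$. If the bound must also hold at all earlier times, the optimal exponent doubles. With full feedback the exponent is bounded.
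\end{abstract}

\section{Introduction}

A team of $m\ge2$ players faces $K>m$ arms with unknown means $\p=(p(1),\dots,p(K))\in[0,1]^K$. The players agree on a strategy and a random seed, and never communicate afterwards. In particular they cannot resynchronize their clocks. This paper determines what that costs.

Each player $X\in[m]$ counts its own \emph{steps} $n=1,2,\dots$. At step $n$ it chooses an arm $i_n^X$, based on the seed and its past observations. It then observes a fresh Bernoulli sample of mean $p(i_n^X)$, which the other players do not affect. The game lasts $T$ \emph{rounds}, and in round $t$ player $X$ occupies the arm of its step $h_X(t)$. The \emph{clock} $h_X:[T]\to[T]$ has increments in $\{0,1\}$ and satisfies
\[
t/\kappa\le h_X(t)\le t,\qquad\text{where }\kappa=1+\rho .
\]
The players know $T$ and the \emph{drift} $\rho\ge0$, but not the clocks. A clock has \emph{constant rate} if $h_X(t)=\lceil\theta t\rceil$ for some $\theta\in[1/\kappa,1]$. Players who occupy the same arm in the same round \emph{collide} and earn nothing, so the regret after $t$ rounds is
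\[
R_t=t\max_{|S|=m}\sum_{i\in S}p(i)-\sum_{u=1}^t\sum_{X=1}^m p\big(i^X_{h_X(u)}\big)\mathbf 1\{X\text{ does not collide in round }u\}.
\]
The case $\rho=0$ is the setting of \cite{BBS21}. Our main results are the following two theorems.

\begin{thm}\label{thm:upper}
For all $K>m\ge2$, $\rho\ge0$ and $T$ there are two strategies which satisfy respectively, for every $\p$ and all clocks,
\begin{align*}
\text{(a)}\quad&\E[R_T]\le O(m^3K^{5/2})\,(1+\rho)^{m^2/4+O(m^{5/3})}\sqrt{T\log(KT)},\\
\text{(b)}\quad&\E[R_t]\le O(m^3K^{5/2})\,(1+\rho)^{m^2/2+O(m)}\sqrt{t\log(KT)}\quad\text{for all }t\le T.
\end{align*}
The implied constants are absolute. For both strategies, with probability at least $1-1/T$ over the samples, no seed and no clocks lead to a collision.
\end{thm}

Both leading exponents are optimal, even for strategies that allow collisions.

\begin{thm}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for all $K>m\ge3$, $\rho>0$ and $C>0$. Let $c'=c\min(\rho,1)^2m^{-3}$.
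\begin{itemize}
\item[(a)] Suppose that for infinitely many $T$ some strategy has $\E[R_T]\le C\sqrt{T\log T}$ for every $\p$ and all constant-rate clocks. Then $C\ge c'(1+\rho)^{m^2/4-m}$.
\item[(b)] If these strategies moreover have $\E[R_t]\le C\sqrt{t\log T}$ for all $t\le T$, then $C\ge c'(1+\rho)^{m^2/2-2m}$.
\end{itemize}
\end{thm}

Thus, when $K$ is polynomial in $m$, regret $\mathrm{poly}(K)\sqrt{T\log T}$ is achievable if and only if $\rho=O(m^{-2}\log m)$. For fixed $\rho>0$ there is also an exponential gap between (a) and (b). The doubling trick does not close it, because restarting a strategy does not realign the clocks. Finally, the factor $m^2$ in the exponent comes from exploration: with full feedback, the drift costs only $(1+\rho)^{O(1)}$ (Theorem~\ref{thm:full}). We have not optimized the polynomial factors or the error terms in the exponents.

\paragraph{Related works.}
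We refer to \cite{BP24} for a survey of multi-player bandits. Collision-free regret of order $\sqrt{T\log T}$ was obtained in \cite{BB20} for two players and three arms, and in \cite{BBS21} in general. The latter bound has a factor $mK^{11/2}$, which Theorem~\ref{thm:upper} improves already at $\rho=0$. The optimal gap-dependent guarantees were found in \cite{LS22}, whose model of undetectable collisions we use. All three works assume a common clock. For instance, the bandit strategy of \cite{BBS21} redraws its assignment of arms to players in every round, so an offset of one step produces collisions. A lower bound of order $\sqrt{T\log T}$ for two synchronized players with full feedback appears in \cite{BB20}.

The role of synchronization was stressed in \cite{BP19}, where it lets the players exchange messages through collisions. The asynchronous models in the literature let players enter or leave \cite{RSS16,BP19,FZLW25}, or activate them at random \cite{RBP24}. To our knowledge, clocks with different rates have not been considered.

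We borrow three ideas from \cite{BB20,BBS21}: making the decision boundaries random, keeping all players at adjacent nodes of a tree, and coloring the tree so that adjacent nodes cause no collision. Randomly shifted nested grids are a standard tool (see e.g.\ \cite{Aro98}), as are guard times in time-division networks.

\paragraph{Paper organization.}
Section~\ref{sec:partition} builds a general family of strategies and bounds their regret. Section~\ref{sec:full} applies it to full feedback. Section~\ref{sec:bandit} adds exploration and proves Theorem~\ref{thm:upper}. Section~\ref{sec:lower}, which can be read independently, proves Theorem~\ref{thm:lower}.

\paragraph{High level overview of the argument.}
An arm that one player leaves at step $n$ is not safe for the others before their step $\kappa n$. If only $m+1$ arms are good, such handovers must happen one at a time. Letting every player sample every good arm takes about $m^2$ handovers, so time is multiplied by $\kappa^{m^2}$ in the process. Some estimates are therefore less accurate than usual by a factor $\kappa^{m^2/2}$, which explains (b). The lower bound shows that nearly all these visits are needed. If one good arm is slightly worse than the others, then all players must settle on the other $m$. So a player may move only if it has recently checked almost every arm. On the other hand, all players but one must keep moving.

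Our strategies walk down a tree that identifies the top $m$ arms with increasing precision. The players cannot agree on when to leave a node, but they can agree up to one slot on a logarithmic time scale. A few intermediate states on each edge absorb this error. For (a), the players end their exploration with a tournament of $o(m^2)$ handovers. It gives fresh samples of all relevant arms only to those who may still have to move, and the others stop for good. This last shortcut halves the exponent.

\section{A partition of the hypercube and of time}\label{sec:partition}

The construction depends on reals $\eta\in(0,1]$ and $n_0\ge1$, an integer $H\ge10$, and positive \emph{sample targets} $(\nu_e)_{e\in\mathbb Z}$ with $\nu_0\le1$ and $\nu_{e+1}\ge(1+\eta)\nu_e$. We set
\[
\beta=\kappa(1+\eta),\qquad\lambda=2\lceil\beta^H\rceil,\qquad\xi=\eta/10,\qquad\eps_e=\xi^{-1}\sqrt{2\log(KT)/\nu_e}.
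\]
The seed is a uniform variable $U\in[0,1)$.

\subsection{The tree}

We consider pairs $(A,B)$ of disjoint sets of arms, where $A$ is accepted and $B$ is undecided. The root of the tree $\mathcal T$ carries the pair $(\emptyset,[K])$. A node $P$ carrying $(A(P),B(P))=(A,B)$ is a leaf if $B=\emptyset$. Otherwise it has one child for each pair $(A',B')$ such that $A\subseteq A'$, $A'\cup B'\subseteq A\cup B$, and
\[
|A'|<m<|A'|+|B'|\qquad\text{or}\qquad|A'|=m,\ B'=\emptyset .
\]
A child may carry the same pair as its parent. Let $S(P)$ consist of $A(P)$ and the $m-|A(P)|$ smallest elements of $B(P)$.

Put $\delta_\ell=2\lambda^{-\ell}$. The \emph{$\ell$-cell} of a real $y$ is $\lfloor(y+U)/\delta_\ell\rfloor$, and $\gap_\ell(y)$ is the distance from $y+U$ to $\delta_\ell\mathbb Z$. For $\ell\ge1$ the number $1/\delta_\ell$ is an integer, so
\begin{equation}\label{eq:shift}
\P(\gap_\ell(y)<a)\le2a/\delta_\ell\qquad\text{for all }a>0.
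\end{equation}
The \emph{$\ell$-order} of a vector $\x$ ranks the arms by the $\ell$-cells of the $x(i)$, breaking ties in favor of smaller indices. Let $S_\ell$ be the top $m$ arms in the $\ell$-order of $\p$. At most one $\ell$-cell contains arms both in and out of $S_\ell$. Let $B_\ell$ be the set of arms in that cell, or $\emptyset$ if there is none, and let $A_\ell=S_\ell\setminus B_\ell$.

The grids are nested. Hence the pairs $(A_\ell,B_\ell)$ describe a path $P_0,P_1,\dots$ from the root of $\mathcal T$, which we stop if it reaches a leaf, and $S(P_\ell)=S_\ell$. Moreover $P_{\ell+1}$ can be computed from $P_\ell$ and the $(\ell+1)$-cells of the arms of $B_\ell$. The margin of this computation is
\[
\mu_\ell=\min_{i\in B_\ell}\gap_{\ell+1}(p(i))\le1/2 .
\]

\subsection{Coloring the tree}

As in \cite[Lemma 2.4]{BBS21}, we enumerate each $S(P)$ as $f_1(P),\dots,f_m(P)$, going down the tree, so that an arm common to a node and its parent keeps its index. We call $f_X(P)$ the \emph{home} of $X$ at $P$. Player $X$ is \emph{active} at $P$ if its home is in $B(P)$. An inactive player stays inactive, with the same home, at all descendants.

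For $e\in\mathbb Z$, \emph{slot} $e$ is the set of steps in $(n_0\beta^e,n_0\beta^{e+1}]$. Its \emph{window} is the set of steps in $(n_0\beta^e,(1+\eta)n_0\beta^e]$. Two steps performed in the same round have ratio at most $\kappa$. So they lie in equal or consecutive slots, and if both lie in windows then they lie in the same slot.

\begin{defn}
A \emph{stage} at an inner node $P$ consists of:
\begin{itemize}
\item $r+3$ consecutive slots, numbered $0,\dots,r+2$. The slots $1,\dots,r$ are called \emph{turns}, and each turn belongs to at most one active player;
\item a set $W$ of active players and an injection $z:W\to B(P)\setminus S(P)$.
\end{itemize}
Its \emph{open} arms are those of $B(P)$, except the $z(X)$ with $X\in W$ and the $f_X(P)$ with $X\notin W$. A \emph{program} gives each inner node a family of stages with disjoint slots.
\end{defn}

The players know the program, except that the owner of a turn may depend on $\p$. In each slot a player is in a \emph{state} $(P,a)$, where $a\in\{0,1,2\}$ is its \emph{mode}. Player $X$ then plays its home $f_X(P)$, with two exceptions, which refer to the stages at $P$.
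\begin{enumerate}
\item If $a\ge1$ and $X\in W$, then in the slots $0,\dots,r+1$ it \emph{steps aside} and plays $z(X)$.
\item If $a=2$, it may take any turn that belongs to it. It then \emph{probes}: it cycles through the open arms during the window of that slot. This overrides the first rule.
\end{enumerate}
Two states are \emph{adjacent} if they are $(P,a)$ and $(P,a')$ with $|a-a'|\le1$, or $(P,0)$ and $(Q,0)$ with $Q$ a child of $P$.

\begin{lem}\label{lem:color}
Two players in adjacent states do not collide.
\end{lem}

\begin{proof}
If their nodes differ, both are at home, and the choice of the $f_X$ gives the claim. Suppose the node is the same. Homes are distinct, and differ from the arms used for stepping aside. If both players step aside, they do so in the same stage, because their slots differ by at most one and nobody steps aside in slot $r+2$. We then use that $z$ is injective.

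Finally, suppose $X$ probes. The other player $Y$ is not probing, since it would be in the same turn. It has mode at least $1$ and is in one of the slots $0,\dots,r+1$ of the same stage. So it plays $z(Y)$ if $Y\in W$, and $f_Y(P)$ otherwise. Neither arm is open.
\end{proof}

\subsection{Walking down the tree}

Every player starts in the state $(P_0,2)$. Suppose that at the end of slot $e$ its state is $(P,2)$, with $P$ an inner node of depth $\ell$. It runs a \emph{test} if $\eps_e\le1$ and none of its tests succeeded after slot $e-H$. Writing $q(i)$ for its empirical means, the test is as follows.
\begin{enumerate}
\item If it has fewer than $\nu_e$ samples of some arm of $B(P)$, it \emph{retires} and plays $f_X(P)$ forever.
\item Otherwise the test succeeds if $\gap_{\ell+1}(q(i))\ge\eps_e$ for all $i\in B(P)$. In this case the player computes a child $Q$ from the $(\ell+1)$-cells of these $q(i)$. It spends two slots in each of the states $(P,1),(P,0),(Q,0),(Q,1)$, and then enters $(Q,2)$.
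\end{enumerate}

We compare the players with an ideal walk that depends only on $\p$ and $U$. For inner nodes $P_\ell$, define
\[
\sigma_\ell=\inf\{e:(1-\xi)\eps_e\le\mu_\ell\},\qquad\tau_0=\sigma_0,\qquad\tau_\ell=\max(\sigma_\ell,\tau_{\ell-1}+H).
\]
Let $v(e)$ be the state in slot $e$ of a player who follows $P_0,P_1,\dots$ and whose tests succeed at the slots $\tau_0,\tau_1,\dots$. Let $E$ be the slot of step $T$. Only slots $e\le E$ matter.

We draw in advance a sequence of $T$ samples for each player and arm. Let $\Omega$ be the event that, for each sequence and each $n$, the mean of the first $n$ samples is within $\sqrt{2\log(KT)/n}$ of its expectation. Hoeffding's inequality gives $\P(\Omega^c)\le2mKT(KT)^{-4}\le1/T$. On $\Omega$, an estimate based on at least $\nu_e$ samples has error at most $\xi\eps_e$.

\begin{lem}\label{lem:timing}
On $\Omega$, the state in slot $e$ of a player who has not retired is $v(e)$ or $v(e-1)$.
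\end{lem}

\begin{proof}
Consider a test at $P_\ell$ in slot $e$ that does not end in retirement. If it succeeds, then the computed cells are correct and $\mu_\ell\ge(1-\xi)\eps_e$. So $Q=P_{\ell+1}$ and $e\ge\sigma_\ell$. Conversely, if $e\ge\sigma_\ell+1$ then
\[
\mu_\ell\ge(1-\xi)\sqrt{1+\eta}\,\eps_e\ge(1+\xi)\eps_e,
\]
so $\eps_e\le1$ and the test succeeds. By induction on $\ell$, the success at $P_\ell$ occurs in slot $\tau_\ell$ or $\tau_\ell+1$. Each change of state therefore happens on time or one slot late.
\end{proof}

\begin{defn}
The retirement of $X$ at node $P$ and slot $e$ is \emph{harmless} if, for all $e<e'\le E$, player $X$ would play $f_X(P)$ throughout slot $e'$ if it were in state $v(e')$ and took no turn. We then regard it as being in state $v(e')$.
\end{defn}

The retirement of an inactive player is always harmless on $\Omega$, by Lemma~\ref{lem:timing}.

\subsection{The regret of the walk}

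For real $u\in(n_0\beta^e,n_0\beta^{e+1}]$, write $\eps(u)=\eps_e$. This function is nonincreasing.

\begin{prop}\label{prop:regret}
Suppose that on $\Omega$ the players take only their own turns and all retirements are harmless. Then there is no collision on $\Omega$, and for all $t\le T$,
\[
\E[R_t]\le m+16K^2\beta^{H+7}\int_0^t\eps(u)\,du .
\]
\end{prop}

\begin{proof}
The event $\Omega^c$ contributes at most $m$, so assume $\Omega$. Fix a round $u$, and let $e$ be the slot of step $u$. By Lemma~\ref{lem:timing}, every player is in one of the states $v(e-2),v(e-1),v(e)$. The ideal walk keeps each state for at least two slots, so these states are pairwise adjacent. By Lemma~\ref{lem:color} there is no collision.

Let $P_\ell$ be the node of $v(e-2)$. The set of occupied arms lies between $A_\ell$ and $A_\ell\cup B_\ell$, and so does an optimal set. Let $p^*$ be the $m$-th largest mean and $g_i=|p(i)-p^*|$. The regret of the round is then at most $\sum_{i\in B_\ell}g_i$.

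Fix $i$ with $g_i>0$, and let $\ell_i=\max\{k:g_i\le\delta_k\}$, which does not depend on $U$. Suppose $i\in B_\ell$. Then $p(i)$ and $p^*$ have the same $\ell$-cell, so $\ell\le\ell_i$. Since the ideal walk is still at $P_\ell$ in slot $e-2$, we also have
\[
e-6\le\tau_\ell=\max_{k\le\ell}\big(\sigma_k+(\ell-k)H\big).
\]
Hence, for some $k=\ell_i-j$ with $j\ge0$, we have $\sigma_k>e-7-jH$. This forces $\gap_{k+1}(p(i'))<\eps_{e-7-jH}$ for some arm $i'$. By \eqref{eq:shift}, that event has probability at most $2K\eps_{e-7-jH}/\delta_{k+1}$. As $g_i/\delta_{k+1}\le\lambda^{1-j}$, the expected regret of the round on $\Omega$ is at most
\[
2K^2\lambda\sum_{j\ge0}\lambda^{-j}\,\eps\big(u\beta^{-7-jH}\big).
\]
For $b\ge1$ we have $\sum_{u\le t}\eps(u/b)\le b\int_0^t\eps$. We conclude using $2\beta^H\le\lambda\le4\beta^H$.
\end{proof}

If $\nu_e=\beta^{e-N}$ whenever $n_0\beta^e<t$, then the inequality $u\le n_0\beta^{e+1}$ for $u$ in slot $e$ gives
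\begin{equation}\label{eq:integral}
\int_0^t\eps(u)\,du\le30\,\eta^{-1}\beta^{(N+1)/2}\sqrt{n_0t\log(KT)} .
\end{equation}

\section{The full feedback scenario}\label{sec:full}

In this section only, each player receives at each step its own independent sample of every arm.

\begin{thm}\label{thm:full}
With full feedback, there is a strategy such that for every $\p$, all clocks and all $t\le T$,
\[
\E[R_t]\le O(K^2)(1+\rho)^{18}\sqrt{t\log(KT)} .
\]
It has no collision with probability at least $1-1/T$.
\end{thm}

\begin{proof}
Take $\eta=n_0=1$, $H=10$, $\nu_e=\beta^e$, and the program with no stages. Tests occur only in slots $e\ge1$, at the end of which a player has $\lfloor\beta^{e+1}\rfloor\ge\nu_e$ samples of each arm. So nobody retires. Apply Proposition~\ref{prop:regret} and \eqref{eq:integral}.
\end{proof}

\section{The bandit scenario}\label{sec:bandit}

We now take $\eta=m^{-2}$ and $n_0=3Km^2$. The window of a slot $e\ge0$ has at least $3K\beta^e-1$ steps, so a probe in it yields at least $\beta^e$ samples of each open arm. We will also use that $\beta^a=O(\kappa^a)$ for $0\le a=O(m^2)$, and that $K^2\eta^{-1}\sqrt{n_0}=O(m^3K^{5/2})$.

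\subsection{Sweeps}

At an inner node $P$, let $z_P$ be the smallest element of $B(P)\setminus S(P)$, and let $M(P)=S(P)\cup\{z_P\}$. We label $M(P)$ bijectively by $0,\dots,m$, so that an arm common to a node and its parent keeps its label.

Let $L=m+3$. At a node $P$ of depth $\ell$, the \emph{phase} of slot $e$ is $e-8\ell$. For each $k\ge0$, the \emph{sweep program} has a stage on the phases $kL+1,\dots,(k+1)L$. It has $m$ turns, and turn $X$ belongs to player $X$ if that player is active. If the arm labelled $k\bmod(m+1)$ is the home of an active player $Y$, then $W=\{Y\}$ and $z(Y)=z_P$. Otherwise $W=\emptyset$. Thus the labelled arm is open whenever it is in $B(P)$, and the arms of $B(P)\setminus M(P)$ are always open. Players in mode $2$ take all their turns in these stages.

Put $N_0=L(L+8)=m^2+O(m)$.

\begin{lem}\label{lem:sweep}
Assume $H\ge L+8$. Let $I$ be a set of $N_0$ consecutive positive slots, and suppose the program contains all sweep stages that meet $I$. If at the end of $I$ or later a player $X$ has not retired and is active at its node $P$, then it has probed every arm $i\in B(P)$ during $I$.
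\end{lem}

\begin{proof}
At all the nodes visited during $I$, the player is active and $i$ is undecided. Its slots in mode $2$ form runs, one for each node, separated by breaks of $8$ slots. A run between two breaks has length at least $H-8\ge L$. So any $L+8$ consecutive slots include at least $L$ in mode $2$. The shift $8\ell$ exactly cancels the breaks. Hence the phases of the mode $2$ slots of $I$ form an interval $\Phi$ of length at least $L^2$. Removing $L$ phases from each end leaves an interval $\Phi'$ of length at least $(m+1)L$.

Suppose that $i\notin M(P')$ for a node $P'$ whose run meets $\Phi'$. This run contains $L$ consecutive phases of $\Phi$. One of them is a turn of $X$, in which $i$ is open. Otherwise, $i$ has a constant label $j$ throughout $\Phi'$. Since $\Phi'$ covers all residues modulo $(m+1)L$, it contains the turn of $X$ in a stage $k\equiv j\pmod{m+1}$.
\end{proof}

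\begin{proof}[Proof of Theorem~\ref{thm:upper}(b)]
Use the sweep program with $H=L+8$ and $\nu_e=\beta^{e-N_0}$. A test in slot $e$ requires $\eps_e\le1$, and hence $e\ge N_0$. By Lemma~\ref{lem:sweep} with $I=(e-N_0,e]$, an active player then has at least $\nu_e$ samples of each undecided arm. So only inactive players retire. Proposition~\ref{prop:regret} and \eqref{eq:integral} give the result, with exponent $H+7+(N_0+1)/2=m^2/2+O(m)$.
\end{proof}

\subsection{The final tournament}

Set
\[
s=\lceil m^{2/3}\rceil,\qquad J=\lceil m^{1/3}\rceil+2,\qquad\Pi=m(s+3)+12Jm\lceil m/s\rceil,
\]
so that $m^{5/3}\le\Pi=O(m^{5/3})$. Split the players into $\lceil m/s\rceil$ \emph{teams} of size at most $s$. Fix an inner node $P$ of depth $\ell$, and let $d=\min(s,|B(P)\setminus S(P)|)$. The \emph{arms of a team} are the homes at $P$ of its active members. A \emph{tournament} at $P$ has two parts, run in the following order, with arbitrary fixed injections $z$.
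\begin{enumerate}
\item \emph{Heats.} For each active player $Y$ there is a stage with $W=\{Y\}$. It has one turn for each active member of the team of $Y$.
\item \emph{Finals.} Partition the active players into at most $\lceil m/d\rceil$ sets of size at most $d$. There is a stage with $W$ equal to each of these sets, and one with $W=\emptyset$. Each stage has one turn for every team, every depth $k\in(\ell,\ell+J]$ and every rank $r\in[d]$. This turn belongs to the player, if any, whose home is the $r$-th lowest arm of that team in the $k$-order of $\p$.
\end{enumerate}
The finals have at most $3m/d$ stages, each of at most $4Jd\lceil m/s\rceil$ slots. So a tournament fits in $\Pi$ slots. Every arm of $B(P)$ is open in some stage of the finals.

Let $e_2=E-\lceil m^2/2\rceil$ and $e_1=e_2-3\Pi$. If $e_1<0$, then $T\le n_0\beta^{E-e_1}$. Playing fixed distinct arms then has regret at most $mT\le m\beta^{(E-e_1)/2}\sqrt{n_0T}$, which proves Theorem~\ref{thm:upper}(a). So assume $e_1\ge0$.

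At each inner node, the program consists of the sweep stages that end by slot $e_1$, and one tournament in each third of $(e_1,e_2]$. There is no stage after slot $e_2$. We take
\[
H=3\Pi+9,\qquad N=N_0+L+3\Pi,\qquad
\nu_e=\begin{cases}\beta^{e-N},&e\le e_2,\\ \beta^{e_1}(1+\eta)^{e-E},&e>e_2.\end{cases}
\]
The condition $\nu_{e_2+1}\ge(1+\eta)\nu_{e_2}$ holds because $N-3\Pi\ge E-e_2$.

A player in mode $2$ takes all its turns in the heats. It takes a turn in the finals when two conditions hold. First, it has at least $\nu_E=\beta^{e_1}$ samples of each arm of its team. Second, the turn would belong to it for every vector $\x$ that is within $\xi\eps_E$ of its empirical means on these arms. On $\Omega$ the vector $\p$ is such an $\x$, so players take only their own turns.

\begin{lem}\label{lem:harmless}
On $\Omega$, all retirements are harmless.
\end{lem}

\begin{proof}
Consider a test in a slot $e\le e_2$. Then $e\ge N$, and $I=(e-N,e-N+N_0]$ ends by slot $e_1-L$. By Lemma~\ref{lem:sweep}, only inactive players retire at such a test.

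Now let $X$ retire at a slot $e>e_2$. By the choice of $H$, at most one of the intervals $[\tau_j+1,\tau_j+9]$ meets $(e_1,e_2]$, and it misses one of the thirds. By Lemma~\ref{lem:timing}, player $X$ and the ideal walk spend this whole third in a single state $(P_\ell,2)$. The node $P_\ell$ is not a leaf, since $X$ runs a test later, and $\tau_\ell>e_1$. Let $i=f_X(P_\ell)$. As there is no stage after $e_2$, the retirement is harmless if $i$ remains the home of $X$ along the ideal walk up to slot $E$.

Suppose it does not. Let $k>\ell$ be the first depth with $i\notin S_k$. Then $\tau_{k-1}<E$ and $i\in B_{k-1}\subseteq B_\ell$, so $X$ is active at $P_\ell$. Also
\[
(k-1-\ell)H<E-e_1\le m^2+H,
\]
which gives $k\le\ell+J$. The arm $i$ and all arms of $B_\ell$ below it in the $k$-order of $\p$ lie in $B_\ell\setminus S_k$, a set of size $|B_\ell\setminus S_\ell|$. So $i$ is the $r$-th lowest arm of its team for some $r\le d$. Hence $X$ owns a turn in every stage of the finals.

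We check that it takes these turns. The heats give it at least $\beta^{e_1}$ samples of each arm of its team, so every vector $\x$ that it considers is within $2\xi\eps_E$ of $\p$ on these arms. For $\ell\le j<k$ we have $\sigma_j\le\tau_j<E$, and therefore $\mu_j\ge(1-\xi)\eps_E>2\xi\eps_E$. Let $i'$ be another arm of the team, and let $j\in[\ell,k-1]$ be maximal with $i'\in B_j$. The $(j+1)$-cells of $i$ and $i'$ are the same under $\x$ as under $\p$. If $j=k-1$, these cells determine how $i$ and $i'$ compare in the $k$-order. If $j<k-1$, the two cells are distinct, so they again determine the comparison. Thus $i$ has rank $r$ under every such $\x$.

It follows that $X$ collects at least $\beta^{e_1}\ge\nu_e$ samples of every arm of $B_\ell$. This contradicts its retirement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(a)]
By Lemma~\ref{lem:harmless}, Proposition~\ref{prop:regret} applies. We split its integral at $t_*=n_0\beta^{e_2+1}\le T\beta^{1-m^2/2}$. On $(0,t_*]$ we use \eqref{eq:integral}. On $(t_*,T]$ we use $\nu_e\ge\beta^{e_1}/3\ge T\beta^{e_1-E-1}/(3n_0)$. This gives
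\[
\int_0^T\eps(u)\,du\le O(\eta^{-1})\Big(\beta^{N/2+1-m^2/4}+\beta^{(E+1-e_1)/2}\Big)\sqrt{n_0T\log(KT)} .
\]
Both exponents are $m^2/4+O(m^{5/3})$, and $H=O(m^{5/3})$.
\end{proof}

\section{The lower bound}\label{sec:lower}

We prove both parts of Theorem~\ref{thm:lower} together. In this section $K,m,\rho,C$ are fixed and $T$ is large. Asymptotic notation refers to $T\to\infty$. Any private randomness is included in the seed. The sequences $(i_n^X)_{n\le T}$ do not depend on the clocks, and given the seed they are independent across players.

Let $\bar R(t)=C\sqrt{T\log T}$ in case (a), and $\bar R(t)=C\sqrt{t\log T}$ in case (b). Each round has nonnegative regret, so $\E[R_t]\le\bar R(t)$ in both cases.

\subsection{Blocks and instances}

Set
\[
\alpha=\kappa^{1/(2m+2)},\qquad\gamma=1-1/\alpha,\qquad\Lambda=(3000\,Cm/\gamma^2)^2 .
\]
Let $b_1$ be the least positive integer with $\alpha^{b_1}\ge\Lambda$. Let $b_2=3b_1$ in case (a), and $b_2=2b_1$ in case (b). For $1\le b\le b_2$, the \emph{block} $I_b$ is the set of steps in $(T\alpha^{-b},T\alpha^{1-b}]$, so blocks are numbered backwards in time. A block is \emph{late} if $b\le b_1$, and \emph{early} otherwise. For $j=1,2$ put
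\[
t_j=T\alpha^{-b_j},\qquad\Delta_j=\sqrt{\frac{\log T}{250\,t_j}} .
\]

The arms of $G=[m+1]$ are called \emph{good}. The instance $\p^0$ equals $1/2$ on $G$ and $0$ elsewhere. For distinct $i,k\in G$, we obtain $\p_j^i$ from $\p^0$ by lowering arm $i$ by $\Delta_j$, and $\p_1^{ik}$ by lowering both $i$ and $k$ by $\Delta_1$. We use only these instances. In each of them, a round with a collision or with a player outside $G$ costs at least $1/4$.

\begin{defn}
A player \emph{uses} an arm in a block if it plays the arm at least $T^{0.9}$ times there. It \emph{holds} the arm if it uses it in every late block. It is \emph{still} if, over all the late blocks, it uses at most one good arm. A \emph{clash} occurs if two players use the same arm in blocks $I_b$ and $I_{b'}$ with $|b-b'|\le2m$.
\end{defn}

Under $\p_j^i$, call a step $n$ \emph{perfect} if $\{i_n^1,\dots,i_n^m\}=G\setminus\{i\}$. Let $\phi_b$ be the fraction of the steps of $I_b$ that are not perfect.

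\begin{lem}\label{lem:seed}
There is a value of the seed given which the following hold.
\begin{enumerate}
\item In each instance, a clash has probability at most $T^{-1/4}$.
\item Under $\p^0$, with probability at least $1-T^{-1/4}$, every player uses a good arm in every block.
\item For each $i\in G$, we have $\P(\phi_1\le1/2)\ge1/2$ under $\p_1^i$, and $\P(\sum_{b\le b_1}\phi_b\le1/2)\ge1/2$ under $\p_2^i$.
\end{enumerate}
\end{lem}

\begin{proof}
We first average over the seed. Let $D_X$ count the pairs of steps $n\le n'$, in blocks whose indices differ by at most $2m$, such that $i_n^X=i_{n'}^Y$ for some $Y\ne X$. A clash forces $\sum_XD_X\ge T^{1.8}$. Give $X$ the clock $\lceil\theta t\rceil$ with $\theta$ uniform in $[1/\kappa,1]$, and give the others the exact clock $h(t)=t$. For such a pair, $n/n'\ge\alpha/\kappa$. So the interval $((n-1)/n',n/n']$ lies in $[1/\kappa,1]$, and $h_X(n')=n$ with probability at least $1/T$. For fixed $n'$ these events are disjoint. The expected number of rounds with a collision is therefore at least $\E[D_X]/T$, whence $\E[D_X]\le4T\bar R(T)$. So a clash has probability $O(T^{-0.3}\sqrt{\log T})$.

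From now on all clocks are exact. A player who uses no good arm in some block spends $\Omega(T)$ rounds outside $G$. This has probability $O(T^{-1/2}\sqrt{\log T})$. By Markov's inequality, the first two items hold outside a set of seeds of probability $o(1)$.

Under $\p_j^i$, a step that is not perfect costs at least $\Delta_j$. Since $|I_b|\ge\gamma T\alpha^{1-b}/2$,
\[
\E[\phi_b]\le\frac{2\bar R(T\alpha^{1-b})}{\gamma\Delta_jT\alpha^{1-b}} .
\]
For $j=1$ this gives $\E[\phi_1]\le2\sqrt{250}\,C\gamma^{-1}\alpha^{-b_1/2}$. For $j=2$, we use that $\bar R(t)/\sqrt t$ is nonincreasing and that $\sum_{k\ge1}\alpha^{-k/2}\le2/\gamma$. We get
\[
\E\sum_{b\le b_1}\phi_b\le\frac{4\bar R(t_1)}{\gamma^2\Delta_2t_1}=4\sqrt{250}\,C\gamma^{-2}\alpha^{-b_1/2},
\]
where the equality holds in both cases by the choice of $b_2$. Both bounds are at most $1/(40m)$. So, outside a set of seeds of probability at most $2(m+1)/(10m)<1/2$, all these $2(m+1)$ conditional expectations are at most $1/4$. This implies the third item.
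\end{proof}

We fix such a seed. By independence and the first item, in every instance, for $X\ne Y$ and any arm $i$,
\begin{equation}\label{eq:hold}
\P(Y\text{ holds }i)\cdot\P(X\text{ uses }i\text{ in a late block})\le T^{-1/4}.
\end{equation}
We also need a standard change of measure.

\begin{lem}\label{lem:change}
Let $\p,\p'$ be two of our instances that differ on at most two arms, by $\Delta_j$ on each. Let $\mathcal E$ be an event determined by the first $n$ actions of one player. Suppose that on $\mathcal E$ each of these arms appears at most $2t_j$ times among those actions. Then $\P_{\p'}(\mathcal E)\ge T^{-1/10}\,\P_{\p}(\mathcal E)^2$.
\end{lem}

\begin{proof}
The event depends only on the player's first $\lfloor2t_j\rfloor$ samples of these arms and on its samples of the other arms. Under $\p'$, the likelihood ratio of these samples has second moment at most $(1+6\Delta_j^2)^{4t_j}\le T^{1/10}$. Apply the Cauchy--Schwarz inequality.
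\end{proof}

A player who uses arm $i$ in none of $I_b,\dots,I_{b_j}$ plays it at most $t_j+b_jT^{0.9}\le2t_j$ times up to the end of $I_b$. This is how the hypothesis of Lemma~\ref{lem:change} will be met.

\subsection{Almost every player visits almost every arm}

\begin{lem}\label{lem:still}
Under $\p^0$, at most one player has probability at least $1/2$ of being still.
\end{lem}

\begin{proof}
Suppose $X$ and $Y$ both do. By item 2 of Lemma~\ref{lem:seed}, there is $i\in G$ such that, with probability at least $1/(4m)$, player $X$ holds $i$ and uses no other good arm in a late block. The same holds for $Y$ and some $k\in G$. By \eqref{eq:hold}, $i\ne k$. Let $\mathcal H_Z$ be the event that player $Z$ uses an arm of $G\setminus\{i,k\}$ in $I_1$. We claim that each $\mathcal H_Z$ has probability $\Omega(T^{-1/10})$ under $\p_1^{ik}$.

Let $Z\ne X,Y$. By \eqref{eq:hold} and item 2, with probability $1-o(1)$ under $\p^0$, the event $\mathcal H_Z$ holds and $Z$ uses neither $i$ nor $k$ in a late block. Lemma~\ref{lem:change} gives the claim for $Z$.

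For $X$, consider the instance $\p_1^i$. By Lemma~\ref{lem:change}, player $Y$ holds $k$ there with probability $\Omega(T^{-1/10})$. So by \eqref{eq:hold}, player $X$ uses $k$ in a late block with probability $o(1)$. By item 3, it uses an arm of $G\setminus\{i\}$ in $I_1$ with probability at least $1/2$. Thus, with probability at least $1/3$, the event $\mathcal H_X$ holds and $X$ does not use $k$ in a late block. Lemma~\ref{lem:change}, applied to $\p_1^i$ and $\p_1^{ik}$, gives the claim for $X$. The case of $Y$ is symmetric.

Under $\p_1^{ik}$, each player therefore has an arm of $G\setminus\{i,k\}$ that it uses in $I_1$ with probability $\Omega(T^{-1/10})$. There are $m$ players and $m-1$ such arms. By independence, a clash has probability $\Omega(T^{-1/5})$, contradicting item 1.
\end{proof}

Let $\mathcal R$ be the event that there is no clash and every player uses a good arm in every block. It has probability $1-o(1)$ under $\p^0$. A pair $(X,i)\in[m]\times G$ is \emph{present} in a block if $X$ uses $i$ there. On $\mathcal R$,
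\begin{equation}\label{eq:pairs}
\begin{gathered}
\text{every player has a pair present in every block, and}\\
\text{at most $m+1$ pairs are present in any $2m+1$ consecutive blocks.}
\end{gathered}
\end{equation}

\begin{lem}\label{lem:move}
Under $\p^0$, with probability $1-o(1)$, every player who is not still uses at least $m-1$ good arms in the early blocks.
\end{lem}

\begin{proof}
Fix $i\in G$ and consider $\p_2^i$. With probability at least $1/3$, there is no clash and at least half of the steps of each late block are perfect. On this event, each late block has a bijection $[m]\to G\setminus\{i\}$ that is played $\Omega(T)$ times. Since there is no clash, these bijections all coincide. So for some fixed bijection $\pi_i$, every player $Y$ holds $\pi_i(Y)$ with probability at least $1/(3\,m!)$.

For a player $X$ and $b\le b_1$, let $\mathcal E_{X,i,b}$ be the event that $X$ uses an arm of $G\setminus\{i,\pi_i(X)\}$ in $I_b$, and uses $i$ in none of $I_b,\dots,I_{b_2}$. By \eqref{eq:hold} it has probability $O(T^{-1/4})$ under $\p_2^i$. By Lemma~\ref{lem:change} it has probability $o(1)$ under $\p^0$. We may thus assume that $\mathcal R$ holds and that none of these events does.

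Let $X$ be a player who is not still. Take the largest $b\le b_1$ such that $X$ uses at least two good arms in the blocks $I_b,\dots,I_{b_1}$. It uses exactly two. Indeed, all of them are used in $I_b$ or $I_{b+1}$, and \eqref{eq:pairs} allows at most two. Let $i$ be any of the other $m-1$ good arms. One of the two arms differs from $\pi_i(X)$, and is used in a block $I_{b'}$ with $b\le b'\le b_1$. Since $\mathcal E_{X,i,b'}$ fails, $X$ uses $i$ in one of $I_{b'},\dots,I_{b_2}$. That block must be early.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:still} and independence, with probability at least $2^{-(m-1)}$ under $\p^0$, at least $m-1$ players are not still. By Lemma~\ref{lem:move}, there is thus an outcome in $\mathcal R$ for which at least $(m-1)^2+1$ pairs are present in the early blocks.

Cover the early blocks by at most $g=\lceil(b_2-b_1)/(2m)\rceil$ groups of at most $2m+1$ consecutive blocks, each group sharing a block with the previous one. By \eqref{eq:pairs}, the first group has at most $m+1$ pairs, and each further group adds at most one. So $m+g\ge(m-1)^2+1$, which gives
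\[
b_2-b_1>2m(m^2-3m+1).
\]
Hence $b_1-1\ge m(m^2-3m+1)$ in case (a), and $b_1-1\ge2m(m^2-3m+1)$ in case (b). In particular $b_1\ge2$, so $\Lambda>\alpha^{b_1-1}$ by minimality of $b_1$. Since $m^2-3m+1\ge(m+1)(m-4)$, we obtain
\[
\Lambda>\kappa^{m(m-4)/2}\ \text{ in case (a)},\qquad\Lambda>\kappa^{m(m-4)}\ \text{ in case (b)}.
\]
Finally, $C=\gamma^2\sqrt\Lambda/(3000m)$, and $\gamma$ is at least an absolute constant times $\min(\rho,1)/m$.
\end{proof}

\end{document}
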